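# INEQUIVALENCE IN LEAST-DISTANCE PROGRAMMING: LOCAL DELETION RULES ARE EQUIVALENT OR EXPONENTIALLY INCOMPARABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider least-distance algorithms that start and select entering points as Wolfe's algorithm does, and that discard points by a deterministic, memoryless rule satisfying four axioms. Any two such algorithms either generate the same points on every problem, or each can finish in a bounded number of major cycles while the other needs exponentially many. For any finite family of pairwise inequivalent algorithms in the class, all sufficiently large cycle counts can be prescribed independently on one simplex with logarithmically many vertices. In particular, the Cottle–Djang equivalence of the Wolfe and van de Panne–Whinston algorithms fails under degeneracy: with $2n+9$ points, either can take $8$ major cycles while the other takes $2^{n+1}+6$.

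## 1. Introduction

Cottle and Djang [2] proposed to compare quadratic programming algorithms by asking whether they follow identical paths. This is a demanding test, and one might hope for weaker comparisons when it fails. Two algorithms that differ only in the treatment of a tie might always take similar numbers of steps. An algorithm that solves its subproblems more thoroughly than another might never take many more. We show that, for a broad class of least-distance algorithms, no such comparison holds problem by problem.

**The problem and the results**

Given the columns $P_1,\dots,P_m$ of a matrix $P$, the least-distance problem (LDP) is

$$\text{minimize }\|Pw\|^2\quad\text{subject to}\quad e^Tw=1,\quad w\ge0,$$

where $e$ is a vector of ones. We call $P$ a *simplex* if its columns are affinely independent. All arithmetic is exact.

Theorem 4.1 of [2] identifies Wolfe's algorithm [12] with the symmetric algorithm, or S-algorithm, of van de Panne and Whinston [10]. Its proof assumes nondegeneracy. Proposition 5.1 of [2] identifies Wolfe's algorithm with von Hohenbalken's [11], provided that the latter starts at a point of least norm and discards one point at a time.

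We define a class of *methods* that contains these three algorithms and that of Gilbert, Johnson and Keerthi [6]. All methods start at a point of least norm and bring in the point that most violates the optimality test. They differ only in their deletion rules, which are subject to axioms (D1)–(D4) of Section 2b. The results are as follows.

1. Given pairwise inequivalent methods $A_1,\dots,A_r$ and sufficiently large integers $N_1,\dots,N_r$, there is a simplex with at most $3\sum_i\log_2N_i+O(1)$ vertices on which each $A_i$ takes exactly $N_i$ major cycles.

2. If $A$ and $B$ are inequivalent methods, there are simplices with at most $m$ vertices on which $A$ takes $O(1)$ major cycles and $B$ takes $\Omega(2^{m/2})$. Moreover, $B$ can be made as slow as its own worst case over simplices with $m-O(1)$ vertices. Up to a bounded number of extra vertices, no larger gap on simplices is possible.

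3. When degenerate problems are admitted, the four named algorithms are pairwise inequivalent. Thus dropping either the nondegeneracy assumption or the one-at-a-time condition from [2] produces gaps of this size, in both directions.

The constants depend only on the methods being compared.

**Earlier work**

Pang [9] and Best [1] proved further equivalence theorems. De Loera, Haddock and Rademacher [3] gave the first exponential example for Wolfe's method, using a different entering rule. Disser and Mosis [4] obtained the bound $\Omega(2^{m/2})$ for Wolfe's original rule by simulating the simplex method. So the existence of long runs is known. Those papers vary the entering rule and bound the worst case of each variant. Our subject is the joint behavior of several deletion rules on one problem. The closest comparison of this kind known to us is a small example of Dolgopolik [5, Section 3], in which keeping a point discarded by Wolfe's algorithm saves a few iterations.

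**Outline of the paper**

Section 2 describes the algorithms, states the axioms, and gives a four-point problem on which Wolfe's algorithm and the S-algorithm part company. Section 3 constructs runs of prescribed length and puts any disagreement between methods into a standard form. Section 4 uses such a disagreement to send the methods into different subproblems. The appendices treat the four named algorithms and the size of the data.

## 2. The Algorithms

### a. A homogeneous form of the problem

We write $J+t$ for $J\cup\{t\}$. Let $f$ be a quadratic function that is strictly convex in the variables indexed by $K$. Its minimizer over all vectors vanishing outside $K$, with no sign restrictions, is denoted $z^K$. The set $K$ is *feasible* if $z^K\ge0$. It is a *corral* if $z^K_j>0$ for all $j\in K$; the empty set counts as a corral. An index $t$ is *improving* at $K$ if $\partial_tf(z^K)<0$.

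Following the standard reduction to nonnegative least squares [8, Chapter 23], we associate with the LDP the function

$$f(z)=\tfrac12z^T(P^TP+ee^T)z-e^Tz.\tag{1}$$

Let $K\ne\emptyset$ index affinely independent points, and let $X^K=Pw^K$ be the point of least norm in their affine hull. Direct substitution gives

$$z^K=\frac{w^K}{1+\|X^K\|^2},\qquad f(z^K)=\frac{-1}{2(1+\|X^K\|^2)},\qquad \partial_jf(z^K)=\frac{P_j^TX^K-\|X^K\|^2}{1+\|X^K\|^2}.$$

On the halfspace $e^Tz>0$, the map $z\mapsto z/e^Tz$ takes segments to segments and preserves the signs of coordinates. We may therefore describe the algorithms in terms of $z$.

Each algorithm starts with $J=\{i\}$, where $P_i$ has least norm, and stops when no index is improving at $J$. Otherwise a *major cycle* selects $t$ minimizing $\partial_tf(z^J)$ and replaces $J$ by a subset of $R=J+t$. Ties for $i$ or $t$ go to the first index. The points indexed by $R$ are affinely independent, because $P_j^TX^J=\|X^J\|^2$ holds for $j\in J$ and fails for $j=t$.

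The first three algorithms below set $K=R$ and $z=z^J$, and then repeat the indicated step with $y=z^K$. To *advance* is to move $z$ to the last nonnegative point of the segment from $z$ to $y$.

- **W** (Wolfe). If $K$ is a corral, return $K$. Otherwise advance, and delete the first $j\in K$ with $z_j=0$ and $y_j\le0$.
- **V** (von Hohenbalken). If $K$ is a corral, return $K$. Otherwise advance, and delete every $j\in K$ with $z_j=0$.
- **S** (van de Panne–Whinston). If $K$ is feasible, return $K$. Otherwise advance, and delete the first $j\in K$ with $z_j=0$ and $y_j<0$.
- **G** (Gilbert–Johnson–Keerthi). Return the support of the minimizer of $f$ over the nonnegative vectors vanishing outside $R$.

The description of **S** agrees with the tableau description in [2, Section 2]. For a fixed value of the driving variable $w_t$, the tableau solution minimizes the norm over the affine hull of the points in $K$, subject to that value of $w_t$. As $w_t$ grows, this solution moves along a line toward $X^K$, where the distinguished dual variable vanishes. A basic weight blocks only if it is decreasing, and a tie is resolved in favor of the distinguished variable. Hence an out-pivot occurs exactly when $w^K$ has a negative component. No exchange-pivot arises, since it would lead to a vertex of smaller norm than the starting one [2, Theorem 3.6].

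### b. Local deletion rules

**Definition.** A *position* $(f,J,t)$ consists of a strictly convex quadratic $f$ in variables indexed by a linearly ordered set $R=J+t$, with $J$ feasible and $t$ improving at $J$. If $f$ has further variables, they are set to zero and are not part of the position. An index $j\in J$ is *safe* if $z_j>0$ at every $z\in\mathbb R^R$ with $f(z)\le f(z^J)$.

**Definition.** A *local deletion rule* assigns to each position a set $J'\subseteq R$, subject to four axioms.

- **(D1) Descent.** The set $J'$ is feasible and $f(z^{J'})<f(z^J)$. In particular, $t\in J'$.
- **(D2) No deletion without blocking.** If $z^R\ge0$, and $z_j^R>0$ whenever $z^J_j>0$, then $J'=R$.
- **(D3) Independence of units.** The result is unchanged by adding a constant to $f$, by multiplying $f$ or any variable by a positive number, and by order-preserving renaming of indices.
- **(D4) Irrelevance of safe variables.** If $j$ is safe, then $J'$ consists of $j$ together with the result for $(\min_{z_j\in\mathbb R}f,\ J\setminus\{j\},\ t)$.

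A rule that returns only corrals need be defined only when $J$ is a corral. In tableau language, (D4) says that the row of a basic variable that cannot reach zero may be ignored.

A *method* is the algorithm of Section 2a with a local deletion rule. It terminates by (D1). We write $T_A(P)$ for the number of major cycles of method $A$ on $P$. Two methods are *equivalent* if they generate the same sequence of points $X^J$ on every LDP.

**Proposition 2.1.** *The algorithms* **W**, **V**, **S** *and* **G** *are methods.*

*Proof.* Axioms (D2) and (D3) are immediate. For **G**, so is (D1), and (D4) holds because the sign constraint on a safe variable is inactive at the minimizer.

Consider the other three. As long as $z=z^J$ and $t\in K$, we have $f(y)<f(z^J)$ because $t$ is improving. Once $z$ has moved, $f(y)\le f(z)<f(z^J)$. Convexity gives

$$f(y)\ge f(z^J)+y_t\,\partial_tf(z^J),\tag{2}$$

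so $y_t>0$, and $t$ is never deleted. (For **V**, the first advance has positive length because $J$ is a corral, so $z_t>0$ afterward.) This proves (D1).

Every $z$ and $y$ encountered has value at most $f(z^J)$. Hence a safe index $j$ never blocks and is never deleted, and all these points lie in the hyperplane $\partial_jf=0$. On that hyperplane, omitting $z_j$ is an affine bijection that carries $f$ to $\min_{z_j}f$ and preserves the other coordinates. This proves (D4). ∎

### c. Example

Let

$$P=\begin{bmatrix}-1&5&-10&-3\\3&0&0&-1\\1&1&1&-2\end{bmatrix}.$$

Both **W** and **S** begin as follows.

| Point $X$ | Weights $w$ | $P^TX$ | Entering index |
|---|---|---|---|
| $(-1,3,1)$ | $(1,0,0,0)$ | $(11,-4,11,-2)$ | 2 |
| $(1,2,1)$ | $(2/3,1/3,0,0)$ | $(6,6,-9,-7)$ | 3 |
| $(0,0,1)$ | $(0,2/3,1/3,0)$ | $(1,1,1,-2)$ | 4 |

In the second cycle, $w_1$ vanishes exactly at the affine minimizer. Thus **W** discards $P_1$, while **S** keeps it with weight zero. In the third cycle **S** reaches the origin, whose weights are $(1,4,1,3)/9$. Algorithm **W** goes instead to $(0,-3/10,1/10)$, with weights $(0,79,26,45)/150$, and needs a fourth cycle.

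Theorem 4.1 of [2] therefore needs the nondegeneracy assumption made in its proof. Appendix I of [2] argues that a basic weight equal to zero is removed by an out-pivot. That requires the weight to decrease as the driving variable grows, whereas here it increases. The conclusion of that appendix, finite termination, remains correct by (D1).

## 3. Analysis of the methods

### a. Initialization and orthant problems

An *orthant problem* is a strictly convex quadratic $f$ in linearly ordered variables, together with positive *pricing weights* $\lambda_j$. A method is applied to it by starting from $J=\emptyset$ and selecting the improving index that minimizes $\lambda_j\partial_jf(z^J)$, with ties going to the first index. The number of major cycles is written $T_A(f)$.

There are only finitely many numbers $\partial_jf(z^K)$. We can therefore divide the variables into groups and impose any *order of precedence* on the groups, by multiplying their weights by successive powers of a large number. An improving variable in a higher group is then always preferred to one in a lower group, and choices within a group are unaffected. This use of scaling goes back to Klee and Minty [7].

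The following lemma lets us add variables without disturbing a deletion rule.

**Lemma 3.0.** *Let*

$$F(v,p)=f(v)+q(p-a(v)),$$

*where $f$ is a strictly convex quadratic, $q$ is a positive definite quadratic form, and $a$ is an affine map. Let $\Pi$ index the variables $p$. Suppose that $p>0$ whenever $F(v,p)\le f(0)$. Then:*

*(1) The minimizer of $F$ on $K\cup\Pi$ is $(z^K,a(z^K))$, where $z^K$ refers to $f$. At this point $p>0$, and the derivatives with respect to $v$ are those of $f$.*

*(2) A rule that returns $J'$ at $(f,J,t)$ returns $J'\cup\Pi$ at $(F,J\cup\Pi,t)$.*

*Proof.* Minimizing over $p$ gives $p=a(v)$ and leaves $f$. Since $f(z^K)\le f(0)$, part (1) follows, and every index of $\Pi$ is safe in the position of part (2). Minimizing out one variable projects the level set, so the others remain safe. Apply (D4) to each in turn. ∎

**Proposition 3.1.**

*(1) For every orthant problem $f$ with $d$ variables, there is a simplex $P$ with $d+1$ vertices such that $T_A(P)=T_A(f)$ for every method $A$. No ties occur on $P$ in choosing the starting or entering points.*

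*(2) For every simplex $P$ with $m$ vertices, there is an orthant problem $F$ with $m+1$ variables such that $T_A(F)=T_A(P)+2$ for every method $A$.*

*Proof.* (1) Multiply the $j$th pricing weight by $(1-\eta)^j$. For small $\eta>0$ this removes all ties between improving indices and changes no selection. By (D3), we may then rescale the variables so that all weights equal one, and write $f=\frac12z^TMz-b^Tz$. The function

$$f_\varepsilon(z)=\varepsilon^2f(z/\varepsilon)=\tfrac12z^TMz-\varepsilon b^Tz$$

has the same runs. Put $a=e-\varepsilon b$ and $\hat z=(z_0,z)$, and define

$$F(\hat z)=f_\varepsilon(z)+(z_0+a^Tz-\tfrac12)^2=\tfrac12\hat z^T\hat M\hat z-e^T\hat z+\tfrac14 .$$

Computing the unconstrained minimum from both expressions gives

$$e^T\hat M^{-1}e=\tfrac12+\varepsilon^2b^TM^{-1}b.$$

For small $\varepsilon$ this is less than one. Hence $\hat M-ee^T$ is positive definite and equals $P^TP$ for some simplex $P$. Up to a constant, $F$ is the function (1) of this simplex.

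For small $\varepsilon$ we also have $\hat M_{00}=2<2a_j^2+M_{jj}=\hat M_{jj}$ for all $j\ge 1$. Every method therefore starts at $\{0\}$. Finally, the set $\{F\le0\}$ shrinks to the point $(\frac12,0)$ as $\varepsilon\to0$. Lemma 3.0 applies with $p=z_0$, so the run on $P$ is the run on $f$ with index $0$ adjoined throughout.

(2) Let $f$ be given by (1), let $i$ be the starting index, and put

$$F(z,p)=f(z)+\tfrac12\Big(p-\beta-\sum_{j\ne i}z_j\Big)^2 .$$

Give the variables $z_j$ equal weights and precedence over $p$. For large $\beta$, no $z_j$ with $j\ne i$ is improving at $\emptyset$ or at $\{i\}$, and the hypothesis of Lemma 3.0 holds. Thus $z_i$ enters, then $p$ enters, and (D2) excludes deletions in both cycles. The rest of the run is the run on $P$. ∎

### b. Runs of prescribed length

The next construction repeats a run by first expelling its variables and then readmitting them. This recursive pattern is due to De Loera, Haddock and Rademacher [3]. We need a version that has an exactly prescribed length and leaves no choice to any deletion rule.

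**Proposition 3.2.** *For every integer $N\ge0$ there is an orthant problem, with at most $3\log_2(N+2)$ variables, on which every method takes exactly $N$ major cycles. For $N=2^{n+1}-2$ there is one with $2n$ variables.*

*Proof.* Divide $\{1,\dots,d\}$ into consecutive blocks, each a singleton or a pair $\{a,a+1\}$. Set

$$\rho_i(z)=z_i-1+2\sum_{\substack{\text{pairs }\{a,a+1\}\\ a>i}}(z_a-z_{a+1}),\qquad f(z)=\tfrac12\sum_{i=1}^d\omega^i\rho_i(z)^2 .$$

We take $\omega$ large and then give smaller indices precedence over larger ones.

The linear part of $\rho$ is unit triangular, so $f$ is strictly convex. As $\omega\to\infty$, the coefficients of the affine function $\omega^{-i}\partial_if$ tend to those of $\rho_i$. Consequently

$$z^K\to\zeta^K,\qquad\omega^{-i}\partial_if(z^K)\to\rho_i(\zeta^K),$$

where $\zeta^K$ vanishes outside $K$ and solves $\rho_i=0$ for $i\in K$. Each $\zeta^K_i$ depends only on $K\cap\{i,\dots,d\}$. If $K$ is a union of blocks, then $\zeta^K$ is its indicator vector and $\rho_i(\zeta^K)=-1$ for $i\notin K$. For large $\omega$, every union of blocks is therefore a corral at which all absent indices are improving.

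Write $[h]=\{1,\dots,h\}$. Put $L_0=0$, and for the last index $h$ of a block put

$$L_h=\begin{cases}L_{h-1}+1&\text{if the block is a singleton,}\\2L_{h-2}+2&\text{if the block is a pair.}\end{cases}$$

We claim that, for every union $U$ of blocks lying above $h$, every method goes from $U$ to $U\cup[h]$ in exactly $L_h$ cycles. The claim is trivial for $h=0$, and we proceed by induction.

*Case A: $\{h\}$ is a block.* The method reaches $U\cup[h-1]$ in $L_{h-1}$ cycles. Then $h$ enters, and (D2) gives $U\cup[h]$.

*Case B: $\{a,a+1\}$ is a block, with $h=a+1$.* The method reaches $J=U\cup[a-1]$ in $L_{h-2}$ cycles, and then $a$ enters. Put $R=J+a$ and let $J'$ be the result. We show that (D1) forces $J'=U+a$.

Since $f$ is quadratic,

$$f(z^J)-f(z^R)=-\tfrac12z^R_a\,\partial_af(z^J)=(\tfrac12+o(1))\,\omega^a.$$

Suppose that $J'$ omits an index of $U$, and let $i$ be the largest one omitted. Then $\rho_i(\zeta^{J'})=-1$ and $\rho_i(\zeta^R)=0$, so

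$$f(z^{J'})-f(z^R)=\tfrac12\sum_l\omega^l\big(\rho_l(z^{J'})-\rho_l(z^R)\big)^2\ge(\tfrac12-o(1))\,\omega^i .$$

As $i>a$, this contradicts descent. Thus $J'\supseteq U+a$. If $J'$ contained indices below $a$, the largest such index $i$ would have $\zeta_i^{J'}=-1$, contradicting feasibility. Hence $J'=U+a$.

At $U+a$, the limiting value of $\rho_i$ is $1$ for $i<a$ and $-1$ for $i=a+1$. So $a+1$ enters, and (D2) gives $U\cup\{a,a+1\}$. By induction, $L_{h-2}$ more cycles lead to $U\cup[h]$. This proves the claim.

The whole run has length $L_d$. Appending a singleton adds one to $L_d+2$, and appending a pair doubles it. The initial value is $2$, so $n$ pairs give $L_d=2^{n+1}-2$. For general $N$, follow the binary expansion of $N+2$. The first two digits need at most one variable, and each later digit needs at most three. ∎

### c. A standard form for disagreements

**Definition.** A *test of length $k$* for a finite family of methods consists of a strictly convex quadratic $f(z_1,\dots,z_k)$, a linear order of its variables (not necessarily that of the subscripts), and an index $s$, with the following properties.

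1. Each member of the family can bring in $z_1,\dots,z_k$ in turn. That is, starting from $J_0=\emptyset$, each $(f,J_{i-1},i)$ is a position, and $J_i$ denotes the set which that member returns there.
2. The final value $z_s^{J_k}$ is positive for at least one member and zero for at least one member.

No pricing takes place in a test, and no variable enters twice.

**Lemma 3.3.** *Every finite family containing two inequivalent methods has a test.*

*Proof.* Choose an LDP on which two members differ, and follow the whole family until its sets first differ. Count the initialization as a step from the empty set. We obtain common entering indices $t_1,\dots,t_{k-1}$ and common sets $K_0=\emptyset,K_1,\dots,K_{k-2}$, and the results of step $k-1$ are not all equal.

We give each entry its own variable. The Hessian of (1) is the Gram matrix of the vectors $\hat P_j=(P_j,1)$. We construct vectors $v_1,\dots,v_{k-1}$, letting $j\in K_{i-1}$ be represented by $v_h$ for the last $h<i$ with $t_h=j$.

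Assume inductively that the representatives of $K_{i-1}$ have the same Gram matrix as the vectors $\hat P_j$, $j\in K_{i-1}$. Decompose $\hat P_{t_i}$ into a linear combination of those vectors and an orthogonal part of length $\delta$. Affine independence gives $\delta>0$. Let $v_i$ be the same combination of the representatives, plus $\delta$ times a unit vector orthogonal to $v_1,\dots,v_{i-1}$. The Gram matrices now agree on $K_{i-1}+t_i$, which continues the induction.

The $v_i$ are linearly independent, so

$$f_0(z)=\tfrac12\Big\|\sum_{i<k}z_iv_i\Big\|^2-\sum_{i<k}z_i$$

has a positive definite Hessian $M$. Order its variables according to the indices $t_i$, with ties settled arbitrarily. When they enter in turn, each position is an order-preserving copy of the corresponding position in the LDP. By (D3), two members $A$ and $B$ end with different sets $J^A$ and $J^B$. Name them so that there is an index $s\in J^A\setminus J^B$.

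The value of $z_s$ may still be zero for $A$, so we add one more variable. Let $\chi$ be the indicator vector of $J^A$, and put

$$f(z,z_k)=f_0(z)-z_k\,\chi^TMz+\tfrac{\gamma}{2}(z_k-1)^2 .$$

For large $\gamma$, this function is strictly convex and $k$ is improving for every member. The minimizer on $J^A+k$ has $z_k>0$ by (2), and its other coordinates are $z^{J^A}+z_k\chi$. Thus $J^A+k$ is a corral, and (D2) shows that $A$ ends with $z_s>0$. Method $B$ ends with a subset of $J^B+k$, and so with $z_s=0$. ∎

## 4. Independence of the algorithms

Let $f$ be a test of length $k$ for a family $\mathcal A$. Let $\mathcal A_1$ consist of the members that end with $z_s>0$, and $\mathcal A_2$ of the rest. Let $g_1(x^1)$ and $g_2(x^2)$ be arbitrary orthant problems, with $d_1\ge0$ and $d_2\ge0$ variables. We may assume $f(0)=g_1(0)=g_2(0)=0$.

We build one problem on which every member performs the test, after which the members of $\mathcal A_i$ solve $g_i$. All methods must end at the same minimizer, so the outcome of the test cannot be recorded permanently. It is recorded in the order in which two new variables $u_1,u_2$ enter. The variables of $g_i$ are available only while $u_i$ is present and the other one is absent.

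### a. The branch

Write $\sigma_i=e^Tx^i$. Choose $\kappa$ greater than twice the absolute value of every first derivative of $f$, $g_1$ and $g_2$ at the origin. Define

$$\begin{aligned}F={}&f(z)+g_1(x^1)+g_2(x^2)+\kappa(u_1+u_2)e^Tz+u_2z_s\\&+\kappa(1-u_1+u_2)\sigma_1+\kappa(1+u_1-u_2)\sigma_2\\&+\frac\gamma2\big[(u_1-1)^2+(u_2-1)^2\big]+\frac{\kappa^2}{2\gamma}(\sigma_1^2+\sigma_2^2).\end{aligned}$$

From now on we identify variables with their indices. Order them in any way that extends the orders of the three given problems. When all variables other than $x^i$ and $u_i$ vanish,

$$F=\frac\gamma2+g_i(x^i)+\frac\gamma2\Big(u_i-1-\frac{\kappa\sigma_i}\gamma\Big)^2.\tag{3}$$

For large $\gamma$ the following hold.

- (a) The function $F$ is strictly convex.
- (b) At the minimizer on any set $K$, each $u_j\in K$ lies in $[\frac34,\frac54]$, and each $u_j\notin K$ is improving.
- (c) Lemma 3.0 applies to (3), with $p=u_i$.

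For (a), the Hessian block of $(z,x^1,x^2)$ is bounded below by a fixed positive definite matrix, the block of $u$ is $\gamma I$, and the mixed block is fixed. For (b), divide the stationarity equations of the $u_j\in K$ by $\gamma$. The system then tends to a nonsingular block triangular system in which these $u_j$ equal one. All coordinates thus stay bounded, and an absent $u_j$ has derivative $-\gamma+O(1)$. For (c), the relevant level set has $x^i$ bounded and $u_i=1+O(\gamma^{-1/2})$.

Fix $\gamma$. At points where $z$, $x^1$ and $x^2$ vanish and $u\ge0$, we have

$$\frac{\partial F}{\partial z_l}>\kappa\big(u_1+u_2-\tfrac12\big),\qquad\frac{\partial F}{\partial x^i_l}>\kappa\big(\tfrac12-u_i+u_{3-i}\big).\tag{4}$$

These bounds show that the following sets are infeasible:

- (d) a nonempty set of $z$-variables together with one $u_i$;
- (e) a nonempty set of $x^i$-variables together with $u_{3-i}$, with or without $u_i$.

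Indeed, fix $u$ at its value in the minimizer on such a set. By (b) and (4), all the remaining variables of the set have positive derivatives at zero. Zero is then not stationary, and by convexity every other nonnegative vector has a larger value. So the minimizer has a negative component.

Give the $x$-variables precedence over the $u$-variables, and the $u$-variables precedence over the $z$-variables. Within each $x^i$, keep the weight ratios of $g_i$. Let $\lambda_{u_2}=(1+\eta)\lambda_{u_1}$, with $\eta>0$ small. We now follow a method $A\in\mathcal A_i$ from its final test set $J_k$.

*Entering the branch.* At $J_k$ no $x$-variable is improving, both $u$-variables are improving, and

$$\partial_{u_2}F=\partial_{u_1}F+z_s .$$

If $z_s=0$, the larger weight selects $u_2$. If $z_s>0$ and $\eta$ is small enough, $u_1$ is selected. One value of $\eta$ serves the whole finite family. Thus $u_i$ enters, and (D1) and (d) force the result $\{u_i\}$.

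*Solving $g_i$.* Let $K$ be any feasible set of $g_i$. At $K+u_i$, formula (3) gives $u_i\ge1$. The derivatives with respect to $z$ and $x^{3-i}$ do not depend on $x^i$, so they are positive by (4). The variables $x^i$ have precedence over $u_{3-i}$. By (c), the method reproduces its entire run on $g_i$, with $u_i$ adjoined. This takes $T_A(g_i)$ cycles and ends with $F\le\gamma/2$.

*Leaving the branch.* Now $u_{3-i}$ is the only improving variable. It enters, and by (e) the result contains no $x$-variable. The set $\{u_{3-i}\}$ has value $\gamma/2$, so it gives no descent. The result is therefore $\{u_1,u_2\}$. Here $u=(1,1)$, and (4) shows that the method stops.

The run from $J_k$ thus has exactly $T_A(g_i)+2$ cycles.

### b. Enforcing the test

It remains to lead each method from the empty set to its set $J_k$. Variables of the test must neither enter early nor return after deletion. Introduce $p_1,\dots,p_k$ and put

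$$\Phi=F+\tfrac12\sum_{i=1}^kr_i^2,$$

where

$$r_i=p_i-(\beta-i)-z_{i+1}-p_{i+1}\quad(i<k),\qquad r_k=p_k-(\beta-k)-u_1-u_2 .$$

This function is strictly convex. For $0\le h\le k$, let $\Pi_h=\{p_1,\dots,p_h\}$. Let $Z_h=\{z_1,\dots,z_{h+1}\}$ for $h<k$, and let $Z_k$ consist of all variables of $F$.

When the variables outside $\Pi_h\cup Z_h$ vanish, $r_i=-(\beta-i)$ for $i>h$. Up to a constant, $\Phi$ then equals

$$F+\tfrac12\sum_{i\le h}r_i^2,$$

which has the form required by Lemma 3.0. Where this expression is at most $F(0)$, the variables of $Z_h$ and the numbers $r_1,\dots,r_h$ are bounded independently of $\beta$. Solving successively for $p_h,\dots,p_1$ shows that they are all positive there if $\beta$ is large. So Lemma 3.0 applies for every $h$.

Let $h<k$ and $K\subseteq Z_h$. At the minimizer on $\Pi_h\cup K$ we have $r_i=0$ for $i\le h$. For large $\beta$ it follows that

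$$\begin{aligned}\partial_{p_{h+1}}\Phi&=-(\beta-h-1)<0,\\\partial_{p_i}\Phi&=r_i-r_{i-1}=1&&(i>h+1),\\\partial_{z_i}\Phi&=\partial_{z_i}F+\beta-i+1>0&&(i>h+1),\\\partial_{u_j}\Phi&=\partial_{u_j}F+\beta-k>0&&(j=1,2).\end{aligned}$$

The derivatives with respect to the $x$-variables are also positive. Hence only $p_{h+1}$ and members of $Z_h$ can be improving.

Fix $\beta$, and choose the pricing weights to give the following decreasing order of precedence, with the ratios inside groups as before:

$$\{x^1,x^2\},\quad\{u_1,u_2\},\quad z_k,\ p_k,\ z_{k-1},\ p_{k-1},\ \dots,\ z_1,\ p_1 .$$

Suppose that a member of $\mathcal A$ is at $\Pi_h\cup J_h$ with $h<k$, as it is initially with $h=0$. On the $z$-variables, $F$ equals $f+\gamma$. By the definition of a test, $z_{h+1}$ is improving, and it has precedence over all other improving variables. It enters, and Lemma 3.0 gives the result $\Pi_h\cup J_{h+1}$.

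This set contains $z_{h+1}$, and $p_{h+1}$ has precedence over $z_1,\dots,z_h$. So $p_{h+1}$ enters next. The new minimizer has the same $z$-coordinates and positive $p_1,\dots,p_{h+1}$. By (D2), the result is $\Pi_{h+1}\cup J_{h+1}$.

After $2k$ cycles the method is at $\Pi_k\cup J_k$. By Lemma 3.0, it then follows the run of Section 4a with $\Pi_k$ adjoined. We have proved the following.

**Proposition 4.0.** *The orthant problem $\Phi$ has $d_1+d_2+2k+2$ variables, and*

$$T_A(\Phi)=T_A(g_i)+2k+2\qquad\text{for all }A\in\mathcal A_i,\ i=1,2.$$

### c. The main theorem

**Theorem 4.1.** *Let $A_1,\dots,A_r$, with $r\ge2$, be pairwise inequivalent methods in the sense of Section 2b. There are constants $c$ and $c'$, depending only on these methods, with the following properties.*

*(1) For any simplices $P^1,\dots,P^r$, with $m_1,\dots,m_r$ vertices, there is a simplex $P$ with at most $c'+\sum_im_i$ vertices such that*

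$$T_{A_i}(P)=T_{A_i}(P^i)+c\qquad(i=1,\dots,r).$$

*(2) For any integers $N_1,\dots,N_r\ge c$, there is a simplex $P$ with at most $c'+3\sum_i\log_2N_i$ vertices such that*

$$T_{A_i}(P)=N_i\qquad(i=1,\dots,r).$$

*In both cases, no ties occur on $P$ in choosing the starting or entering points.*

*Proof.* By Lemma 3.3, some test splits the family into two nonempty parts. Split each part with more than one member in the same way, and continue. The result is a binary tree with $r-1$ tests and one method at each leaf. Let $c_i$ be the sum of $2k+2$ over the tests on the path to $A_i$, and let $c_0$ be the corresponding sum over all tests.

Place an arbitrary orthant problem $g_i$, with $d_i$ variables, at the leaf of $A_i$. Apply Proposition 4.0 from the leaves to the root, and then Proposition 3.1(1). This gives a simplex with $1+c_0+\sum_id_i$ vertices on which $A_i$ takes $T_{A_i}(g_i)+c_i$ cycles. Put $c=2+\max_{i\ge1}c_i$.

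For (1), obtain $g_i$ from $P^i$ by Proposition 3.1(2), and append $c-c_i-2$ variables of lowest precedence, each contributing a term $\frac12(p-1)^2$. By (D2), each adds exactly one cycle at the end of the run.

For (2), take for $g_i$ the problem of Proposition 3.2 with length $N_i-c_i$. Since $c_i\ge2$, it has at most $3\log_2N_i$ variables. ∎

Let $\tau_B(m)$ be the largest value of $T_B$ on simplices with at most $m$ vertices.

**Corollary 4.1.1.** *If the methods $A$ and $B$ are inequivalent, there is a constant $c$ such that, for every $m>c$, some simplex $P$ with at most $m$ vertices satisfies*

$$T_A(P)\le c,\qquad T_B(P)\ge\max\{2^{(m-c)/2},\ \tau_B(m-c)\}.$$

*The same holds with $A$ and $B$ interchanged.*

*Proof.* Take a test of length $k$ for $\{A,B\}$ and put $c=2k+4$. Apply Propositions 4.0 and 3.1(1), giving $A$ the problem with no variables. Then $T_A=2k+2$.

If $B$ is given the $2n$-variable problem of Proposition 3.2, the simplex has $2n+2k+3$ vertices and $T_B=2^{n+1}+2k$. The choice $n=\lfloor(m-2k-3)/2\rfloor$ yields the first bound. If $B$ is given a worst simplex with at most $m-c$ vertices, converted by Proposition 3.1(2), we obtain the second. Use whichever choice makes $T_B$ larger. ∎

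**Corollary 4.1.2.** *Let $A$ and $B$ be any two distinct members of* {**W**, **S**, **V**, **G**}, *in either order. For every $n\ge0$ there is a simplex $P$ with $2n+9$ vertices, possibly giving a degenerate LDP, such that*

$$T_A(P)=8,\qquad T_B(P)=2^{n+1}+6 .$$

*It can be chosen rational, with encoding length polynomial in $n$. In particular, the four algorithms are pairwise inequivalent, and Theorem 4.1 applies to all four together.*

*Proof.* Appendix I gives a test of length $k=3$ for each pair. Use it in the first construction of the preceding proof. Appendix II bounds the encoding length. ∎

**Remarks.**

1. After initialization, the tableau forms of **W** and **S** make one principal pivot for each insertion or deletion, and deletions cannot outnumber insertions. So either algorithm can finish within $16$ pivots while the other makes at least $2^{n+1}+6$.

2. Some locality assumption is needed. A procedure that inspects the whole problem, and chooses each $J'$ to minimize the number of remaining cycles, is never slower than **W**. By Corollary 4.1.2 it is sometimes faster.

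3. The examples use widely different scales, and the separation of **W** from **S** depends on an exact tie, as it must by [2]. Nothing is claimed about typical problems, rounded arithmetic, or deletion rules that use randomness or memory.

## Appendix I: Tests for the four algorithms

The variables are ordered by their subscripts. All four algorithms can perform each of the tests below.

**Separating S from the others.** Take $s=1$ and

$$f=\tfrac12(z_1+z_2-z_3-1)^2+\tfrac12(z_2-1)^2+\tfrac12(z_3-1)^2 .$$

The first two steps lead to $(1,0,0)$ and $(0,1,0)$. Each of the three variables has derivative $-1$ at its turn. After the second step **S** has the set $\{1,2\}$, while the others have $\{2\}$. The third step takes **S** to $(1,1,1)$. The others end with $z_1=0$.

**Separating W, V and G.** Take $s=2$ and, for $a=3$ or $a=4$,

$$f_a=z_1^2-z_1z_2+z_2^2-(2a-1)z_1+(a-2)z_2+z_3(5z_1-z_2)+8(z_3-3)^2 .$$

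The leading principal minors of the Hessian are $2$, $3$ and $6$, so $f_a$ is strictly convex. The first two steps lead to $(a-\frac12,0,0)$ and $(a,1,0)$. The derivatives of the three entering variables are $1-2a$, $-\frac32$ and $5a-49$, all negative.

The unconstrained minimizer lies on the ray $(a-3\theta,\,1-\theta,\,\theta)$, at $\theta=(49-5a)/2>1$. The first advance of the third step therefore stops at $(a-3,0,1)$.

For $a=3$, algorithm **V** deletes indices $1$ and $2$ and ends at $(0,0,3)$. Algorithm **W** deletes only index $1$ and ends at $(0,\frac{32}{31},\frac{95}{31})$. Thus $f_3$ separates **W** from **V**.

For $a=4$, both **W** and **V** delete index $2$. Since $z^{\{1,3\}}=(-\frac{128}7,0,\frac{61}7)$, they next delete index $1$ and end at $(0,0,3)$. At that point $\partial_2f_4=-1$. The set returned by **G** contains $3$ and is neither $\{3\}$ nor the infeasible set $\{1,3\}$, so **G** ends with $z_2>0$. Thus $f_4$ separates **G** from both **W** and **V**.

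## Appendix II: On the size of the data

Suppose that the tests used have rational coefficients, as those of Appendix I do. We show that the simplices of Theorem 4.1(2) and Corollary 4.1.2 can be chosen rational, with encoding length polynomial in their number $m$ of vertices.

The number of parameters chosen in succession depends only on the family of methods. Each $\kappa$ is bounded directly by the existing data. Every other parameter ($\omega$, $\gamma$, $\beta$, $1/\eta$, $1/\varepsilon$, or the base of the precedence weights) must be large enough for finitely many strict inequalities to hold. These inequalities concern principal minors, or the coordinates, derivatives and values at minimizers $z^K$. The hypothesis of Lemma 3.0 is of this kind. It says that each $p_j$ is positive at the unconstrained minimizer, and that the minimum of $F$ subject to $p_j=0$ exceeds $f(0)$.

By Cramer's rule, each inequality is a sign condition on a rational function of the parameter, whose degrees and coefficient lengths are polynomial in the length of the existing data. By Cauchy's bound on the roots of a polynomial, all these signs are constant beyond a single threshold of polynomial length. Each choice therefore increases the encoding length at most polynomially, and the final Gram matrix $P^TP$ has polynomial length.

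Factor this matrix over the rationals as $LDL^T$, with $D$ positive and diagonal. Each diagonal entry $a/b=ab/b^2$ is a sum of four rational squares of polynomial length, by Lagrange's theorem. Hence $D=C^TC$ for a rational $4m\times m$ matrix $C$, and we may take $P=CL^T$.

## REFERENCES

[1] M. J. Best, "Equivalence of some quadratic programming algorithms," *Mathematical Programming* 30 (1984), 71–87.

[2] R. W. Cottle and A. Djang, "Algorithmic equivalence in quadratic programming I: A least-distance programming problem," Technical Report 76-26, Department of Operations Research, Stanford University (1976).

[3] J. A. De Loera, J. Haddock and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *Proceedings of STOC* (2018); arXiv:1710.02608.

[4] Y. Disser and N. Mosis, "Wolfe's minimum-norm-point method generalizes the simplex method," arXiv:2611.12680 (2026).

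[5] M. V. Dolgopolik, "An acceleration technique for methods for finding the nearest point in a polytope and computing the distance between two polytopes," arXiv:2205.04553 (2022).

[6] E. G. Gilbert, D. W. Johnson and S. S. Keerthi, "A fast procedure for computing the distance between complex objects in three-dimensional space," *IEEE Journal of Robotics and Automation* 4 (1988), 193–203.

[7] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*, Ed. O. Shisha, Academic Press, New York (1972), 159–175.

[8] C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems*, Prentice-Hall, Englewood Cliffs, N.J. (1974).

[9] J.-S. Pang, "An equivalence between two algorithms for quadratic programming," *Mathematical Programming* 20 (1981), 152–165.

[10] C. van de Panne and A. Whinston, "The symmetric formulation of the simplex method for quadratic programming," *Econometrica* 37 (1969), 507–527.

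[11] B. von Hohenbalken, "A finite algorithm to maximize certain pseudoconcave functions on polytopes," *Mathematical Programming* 9 (1975), 189–206.

[12] P. Wolfe, "Finding the nearest point in a polytope," *Mathematical Programming* 11 (1976), 128–149.
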